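\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal Convergence Neighborhoods for Convex Optimization\\ with Noise and Unreliable Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how accurately a smooth convex function can be minimized when its values carry noise of size at most $\epsilon_f$ and its gradient estimates have relative error at most $\theta\in(0,\frac12)$ with probability $1-\delta$, being arbitrary otherwise. Known guarantees for line search stop at an optimality gap proportional to $\sqrt{\epsilon_f}$ for convex functions, and to $\epsilon_f$ times the condition number for strongly convex functions. We show that, among algorithms with polynomial oracle complexity, these neighborhoods are optimal up to logarithmic factors if and only if $\delta\ge\frac23$. For $\delta<\frac23$ we give a dimension-free algorithm that reaches any accuracy without function values, even though most of its gradient estimates may be adversarial. With function values it returns a point whose gap is of order $\epsilon_f$, which is optimal for $\delta\ge\frac12$. For $\delta\ge\frac23$, the price of shrinking the line search neighborhood by a factor $K$ is exponential in a power of $K$. Neither threshold depends on $\theta$.
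\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}
\min_{x\in\R^n}\phi(x),
\end{equation}
where $\phi$ is smooth and convex, and is accessible only through an inexact oracle. A call at $x$ returns a number within $\epsilon_f$ of $\phi(x)$ and a random vector $g$ that, with probability at least $1-\delta$, obeys the \emph{norm condition} \cite{Carter}
\begin{equation}\label{eq:norm}
\|g-\nabla\phi(x)\|\le\theta\|\nabla\phi(x)\|.
\end{equation}
Apart from these restrictions, both errors may be adversarial.

Berahas, Cao and Scheinberg \cite{BCS}, building on Cartis and Scheinberg \cite{CS}, analyzed a relaxed Armijo line search in this model. For $\theta<\frac12$ and $\delta<\frac12$ they proved that it enters a neighborhood of the solution as fast as exact gradient descent, up to constants. With the constants $L$, $D$ and $\mu$ defined below, their neighborhoods for convex, strongly convex and nonconvex functions are, respectively,
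\begin{equation}\label{eq:nbhd}
\phi(x)-\phi^\star\lesssim\sqrt{L\epsilon_f}\,D,\qquad
\phi(x)-\phi^\star\lesssim\frac L\mu\,\epsilon_f,\qquad
\|\nabla\phi(x)\|\lesssim\sqrt{L\epsilon_f}.
\end{equation}
The first two can exceed the noise level by many orders of magnitude. All three have the same cause: a gradient step gains about $\|\nabla\phi(x)\|^2/L$, and a gain smaller than $\epsilon_f$ cannot be observed. We ask whether \eqref{eq:nbhd} is a limitation of line search or of the oracle itself.

Later work has widened the class of oracles under which adaptive methods reach a noise-dependent neighborhood. High probability bounds and unbounded function noise are treated in \cite{JSX}, and acceleration under bounded corruption in \cite{ZLHG}. For nonconvex functions, failure probabilities above $\frac12$ are allowed in \cite{GRVZ} with exact function values and in \cite{SX} with noisy ones. The review \cite{BCS26} names attainable accuracy among the basic questions about inexact oracles. The results just mentioned are upper bounds for particular methods. The lower bounds of \cite{VG} under \eqref{eq:norm} concern the rate of convergence when every estimate is accurate.

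When $\delta\ge\frac12$, the inaccurate estimates can imitate the gradients of a second function. One can then hope only for a list of points that contains a good one, as in list-decodable learning \cite{CSV}. This suits the analysis in \cite{BCS}, which bounds the time until a good point is first visited. Diakonikolas, Karmalkar, Park and Tzamos \cite{DKPT} observe that following every plausible gradient creates exponentially many trajectories. They avoid this when the corruption is additive and its distribution does not depend on $x$. Here the corruption may depend on $x$ and on the whole history, and even the accurate estimates may be biased by a constant fraction of the gradient.

\paragraph{Assumptions} All norms are Euclidean, and $x_0$ is a given starting point. An \emph{algorithm} chooses query points $X_1,X_2,\dots$, possibly at random, on the basis of the earlier answers $(f_i,G_i)$. It knows all the constants below, and its cost is the number of oracle calls.

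\begin{assumption}\label{as:phi}\textbf{(Smoothness, convexity and bounded level set)}
The function $\phi$ is convex, $\nabla\phi$ is $L$-Lipschitz, and $\phi$ has a minimizer $x^\star$ such that $\|x-x^\star\|\le D$ whenever $\phi(x)\le\phi(x_0)$.
\end{assumption}

\begin{assumption}\label{as:f}\textbf{(Noise in the function values)}
Every call satisfies $|f_i-\phi(X_i)|\le\epsilon_f$.
\end{assumption}

\begin{assumption}\label{as:g}\textbf{(Probabilistic norm condition)}
There are $\theta\in(0,\frac12)$ and $\delta\in[0,1)$ such that, conditionally on $X_i$ and the past, $G_i$ satisfies \eqref{eq:norm} at $X_i$ with probability at least $1-\delta$. In that event we call $G_i$ \textbf{true}.
\end{assumption}

These assumptions are in force everywhere, and the range of $\theta$ is the one covered in \cite{BCS}. We write $\phi^\star=\phi(x^\star)$ and $\omega=1-2\theta$. If $\phi$ is also $\mu$-strongly convex, we write $\kappa=L/\mu$. The stopping time $N_\epsilon$ is the first $i$ with $\phi(X_i)-\phi^\star\le\epsilon$. We distinguish \emph{visiting} such a point from \emph{returning} it as the single output.

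\paragraph{Summary of Results} Table \ref{tbl} gives the optimal neighborhood for every $\delta$. Our main contribution is the sharp threshold at $\delta=\frac23$.
\begin{itemize}
\item For $\delta<\frac23$, a new \emph{chain search} algorithm visits an $\epsilon$-optimal point, for any $\epsilon>0$. Its cost is independent of $n$ and $\epsilon_f$ and polynomial in $LD^2/\epsilon$ (Theorem \ref{th:convex}). For strongly convex functions the cost is polynomial in $\kappa$ and $\log(LD^2/\epsilon)$ (Theorem \ref{th:strong}).
\item For $\delta\ge\frac23$, however small $\theta>0$ is, no algorithm with $N$ calls improves on any of the three bounds in \eqref{eq:nbhd} by more than a power of $\log N$ (Theorem \ref{th:lower}). The hard functions are strongly convex and have polynomial dimension.
\end{itemize}
The other statements needed for the table are elementary, and we prove them for completeness.

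\begin{table}[ht]
\centering
\caption{Order of the smallest optimality gap attainable with polynomially many calls, for fixed $\theta$ and $\delta$, $\epsilon_f\le LD^2$ and $\kappa\ge2$. The last column holds up to logarithmic factors.}\label{tbl}
\medskip
\begin{tabular}{llccc}
\toprule
\textbf{Function}&\textbf{Point}&$\delta<\frac12$&$\frac12\le\delta<\frac23$&$\frac23\le\delta<1$\\
\midrule
convex&visited&$0$&$0$&$\sqrt{L\epsilon_f}\,D$\\
&returned&$0$&$\epsilon_f$&$\sqrt{L\epsilon_f}\,D$\\
strongly convex&visited&$0$&$0$&$\kappa\epsilon_f$\\
&returned&$0$&$\epsilon_f$&$\kappa\epsilon_f$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization} Section \ref{sec:alg} describes the chain search algorithm, and Section \ref{sec:sub} analyzes its subroutine. Complexity bounds for the three ranges of $\delta$ are derived in Section \ref{sec:conv}, and the matching lower bounds in Section \ref{sec:lower}. Section \ref{sec:final} discusses what remains open.

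\section{A Chain Search Algorithm}\label{sec:alg}

In this section, we first show what repeated calls at one point reveal when $\delta<\frac23$, and then state the algorithm.

To \emph{sample} $x$ means to make a batch of $S$ calls at $x$. The batch is \emph{good} if more than $S/3$ of its estimates are true. By the Azuma--Hoeffding inequality, conditionally on the past,
\begin{equation}\label{eq:azuma}
\mathbb P(\text{the batch is not good})\le\exp\big(-2S(\tfrac23-\delta)^2\big).
\end{equation}
Let $C(x)$ be the set of unit vectors that make an angle at most $\arcsin\theta$ with more than $S/3$ estimates of the batch; zero estimates are not counted. This set is compact. If the batch is good and $\nabla\phi(x)\ne0$, then \eqref{eq:norm} gives
\[
u(x):=\nabla\phi(x)/\|\nabla\phi(x)\|\in C(x).
\]

\begin{lemma}\label{lem:decode}
From any batch at $x$ one can determine a unit vector $d(x)$ and one of two labels, with the following properties.
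\begin{itemize}
\item[(i)] If $x$ is labeled \textbf{clear}, then $u^Td(x)\ge\omega/20$ for all $u\in C(x)$.
\item[(ii)] If $x$ is labeled \textbf{ambiguous}, then $C(x)$ is the union of two nonempty sets $C^+(x)$ and $C^-(x)$ of diameter at most $2\theta$, and $\pm u^Td(x)\ge\frac12$ for all $u\in C^\pm(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $C=C(x)$. If $C$ is empty, (i) is vacuous. Otherwise, let $q$ be the point of least norm in the convex hull of $C$. If $\|q\|\ge\omega/20$, then (i) holds with $d(x)=q/\|q\|$. Assume now that $\|q\|<\omega/20$.

Let $c=1-2\theta^2$, so that $c\ge\frac12+\frac\omega2$. Call unit vectors $u,v$ \emph{close} if $u^Tv\ge c$. Equivalently, $\|u-v\|\le2\theta$, or their angle is at most $2\arcsin\theta<\pi/3$. Three subsets of the batch of size greater than $S/3$ cannot be pairwise disjoint. Hence among any three elements of $C$, two are close.

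Choose $a,b\in C$ minimizing $a^Tb$. Every $u\in C$ is close to $a$ or to $b$. This follows from the previous paragraph if $a,b$ are not close, and from minimality if they are. If $a^Tb\ge-\frac12$, then $u^T(a+b)\ge c-\frac12\ge\frac\omega2$ on $C$, which gives the contradiction $\|q\|\ge\omega/4$. So the angle between $a$ and $b$ exceeds $2\pi/3$, and no vector is close to both. Let $C^+$ and $C^-$ consist of the elements close to $a$ and to $b$, respectively. Two elements of $C^+$ are close to each other, because neither is close to $b$. The same holds for $C^-$.

Write $q=q^++q^-$, where $q^\pm$ is a nonnegative combination of elements of $C^\pm$ with total weight $w^\pm$, and $w^++w^-=1$. For $u\in C^\pm$ we have $u^Tq^\pm\ge cw^\pm\ge c\|q^\pm\|$. Exchanging $a$ and $b$ if necessary, assume $w^+\ge\frac12$. Then $\|q^+\|\ge\frac14$, and we set $d(x)=q^+/\|q^+\|$. On $C^+$ we get $u^Td(x)\ge c$. On $C^-$,
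\[
u^Tq^+\le\|q\|-c\|q^-\|\le2\|q\|-c\|q^+\|,
\]
so $u^Td(x)\le8\|q\|-c\le-\frac12$.
\end{proof}

At an ambiguous point, one of $\pm d(x)$ is a descent direction. The missing information is the \emph{side} $\sigma(x)=\operatorname{sign}\big(\nabla\phi(x)^Td(x)\big)$. The sides of two nearby ambiguous points can be compared. For this purpose, set
\begin{equation}\label{eq:link}
s(x,x')=\begin{cases}
+1&\text{if }\dist(C^+(x),C^+(x'))\le\frac\omega3\ \text{ or }\ \dist(C^-(x),C^-(x'))\le\frac\omega3,\\
-1&\text{otherwise.}
\end{cases}
\end{equation}

It is tempting to guess the side once and carry the guess along a descent trajectory. This fails, because the two clusters may merge and separate again many times, and each separation needs a new guess. We keep instead a whole chain of points that joins the current iterate to a speculative tip. We deform the chain, by moves that are valid whether or not the guess is right, until it consists of closely spaced ambiguous points. The guess can then be carried to the tip.

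Given a gradient tolerance $\eta\in(0,LD]$, the parameters are
\begin{equation}\label{eq:param}
\beta=\frac{\omega\eta}{40},\quad
\alpha=\frac{\beta}{2L},\quad
h=\frac{6\beta}{L},\quad
Q=\Big\lceil5\Big(\frac{LD}{\beta}\Big)^3\Big\rceil,\quad
\B=\{x:\|x-x_0\|\le2D\}.
\end{equation}
Each sampled point is stored together with its batch. Neither algorithm uses function values.

\begin{algorithm}[ht]
\caption{\textbf{Chain Search Algorithm}}\label{alg:main}
\textbf{Inputs:} Starting point $x_0$, tolerance $\eta$, batch size $S$.
\begin{algorithmic}[1]
\For{$k=0,1,\dots,Q-1$}
\State Sample $x_k$, and let $x_{k+1}$ be the output of Algorithm \ref{alg:sub} at $x_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textbf{Chain Search Subroutine}}\label{alg:sub}
\textbf{Input:} A sampled point $x$.
\begin{algorithmic}[1]
\State Set $z_i=x$ (with the batch of $x$) and $c_i=0$ for $i=0,\dots,2Q$.
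\Loop
\If{some $z_j$ is clear} \Comment{\emph{descent} move}
\State Take the smallest such $j$ and set $z_j\gets z_j-\alpha\,d(z_j)$.
\ElsIf{$\|z_i-z_{i+1}\|>h$ for some $i$} \Comment{\emph{averaging} move}
\State Take $j\in\{i,i+1\}$ with $c_j=\min\{c_i,c_{i+1}\}$ and set $z_j\gets\frac12(z_i+z_{i+1})$.
\Else \Comment{\emph{speculative} move}
\State Take $j=2Q$ and $\hat\sigma=\prod_{i=0}^{2Q-1}s(z_i,z_{i+1})$, and set $z_j\gets z_j-\alpha\hat\sigma\,d(z_j)$.
\EndIf
\State $c_j\gets c_j+1$.
\State \textbf{if} $j=0$ \textbf{then return} $z_0$.\label{line:base}
\State \textbf{if} $c_j>Q$ or $z_j\notin\B$ \textbf{then return} $x+\alpha\,d(x)$.\label{line:refute}
\State Sample $z_j$.
\EndLoop
\end{algorithmic}
\end{algorithm}

Every move except the last increases one of $c_1,\dots,c_{2Q}$ to a value at most $Q$. Thus Algorithm \ref{alg:sub} samples at most $2Q^2$ points, and Algorithm \ref{alg:main} at most $3Q^3$, whatever the oracle answers.

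\section{Analysis of the Chain Search Subroutine}\label{sec:sub}

In this section, we show that Algorithm \ref{alg:sub} makes a fixed amount of progress unless it samples a nearly stationary point. The argument is deterministic. Call a sampled point $z$ \emph{regular} if $z\in\B$, its batch is good, and $\|\nabla\phi(z)\|>\eta$.

\paragraph{Measure of progress} Define
\[
\psi(x)=\phi(x)+\frac\lambda2\|x-x_0\|^2,\qquad\lambda=\frac{\beta}{2D},\qquad\rho=\frac{\beta^3}{L^2D}.
\]
Since $\beta\le LD/40$, the function $\psi$ is $\lambda$-strongly convex with a $2L$-Lipschitz gradient. By Assumption \ref{as:phi}, the set $\{\phi\le\phi(x_0)\}$ lies in $\B$, and every point of $\B$ is within $3D$ of $x^\star$. Hence
\begin{equation}\label{eq:range}
\{\psi\le\psi(x_0)\}\subseteq\B,\qquad
\psi\ge\phi^\star\ \text{on }\R^n,\qquad
\psi<\phi^\star+5LD^2\le\phi^\star+Q\rho\ \text{on }\B.
\end{equation}

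We begin with the comparison of sides.

\begin{lemma}\label{lem:link}
If $z,z'$ are regular and ambiguous and $\|z-z'\|\le h$, then $\sigma(z')=s(z,z')\sigma(z)$.
\end{lemma}

\begin{proof}
We have
\[
\|u(z)-u(z')\|\le\frac{2\|\nabla\phi(z)-\nabla\phi(z')\|}{\|\nabla\phi(z)\|}\le\frac{2Lh}{\eta}\le\frac\omega3.
\]
If the sides agree, this gives $s(z,z')=1$. Suppose that they differ, say $u(z)\in C^+(z)$ and $u(z')\in C^-(z')$. If $C^+(z)$ were within $\omega/3$ of $C^+(z')$, then
\[
\dist(C^+(z'),C^-(z'))\le\tfrac\omega3+2\theta+\tfrac\omega3<1,
\]
contrary to Lemma \ref{lem:decode}(ii). If $C^-(z')$ were within $\omega/3$ of $C^-(z)$, the same contradiction would arise at $z$. So $s(z,z')=-1$.
\end{proof}

Next, we quantify the gain from a single move.

\begin{lemma}\label{lem:moves}
(i) Let $z$ be regular. Put $d=d(z)$ if $z$ is clear and $d=\sigma(z)d(z)$ if $z$ is ambiguous. Then $\psi(z-\alpha d)\le\psi(z)-\rho$.

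(ii) If $\|z-z'\|>h$, then $\psi\big(\frac{z+z'}2\big)\le\frac12\big(\psi(z)+\psi(z')\big)-2\rho$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:decode} gives $\nabla\phi(z)^Td\ge\omega\eta/20=2\beta$. Since $\lambda\|z-x_0\|\le\beta$, we get $\nabla\psi(z)^Td\ge\beta$. The decrease in (i) is therefore at least $\alpha\beta-L\alpha^2=\beta^2/(4L)\ge\rho$. Part (ii) follows from strong convexity, because $\lambda h^2/8=9\rho/4$.
\end{proof}

The main lemma rests on two bounds for the chain. The first holds unconditionally. It has slack that grows along the chain, which keeps a wrong move at the tip from harming the base. The second has no slack, and holds when the guess $\sigma(x)=+1$ is right.

\begin{lemma}\label{lem:sub}
Suppose that $\psi(x)\le\psi(x_0)$, and that $x$ and all points sampled by Algorithm \ref{alg:sub} are regular. Then the output $x^+$ satisfies $\psi(x^+)\le\psi(x)-\rho$.
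\end{lemma}

\begin{proof}
If $x$ is clear, the first move is a descent move with $j=0$, and Lemma \ref{lem:moves}(i) applies. Let $x$ be ambiguous. We claim that before every move, for all $i$,
\begin{align}
\psi(z_i)&\le\psi(x)+(i-c_i)\rho,\label{eq:inv1}\\
\psi(z_i)&\le\psi(x)-c_i\rho\qquad\text{if }\sigma(x)=+1.\label{eq:inv2}
\end{align}
Both bounds hold initially. We check the three kinds of move.

A descent move lowers $\psi(z_j)$ by at least $\rho$ and raises $c_j$ by one, so it preserves both bounds.

For an averaging move, Lemma \ref{lem:moves}(ii) and \eqref{eq:inv1} bound the value at the midpoint, in terms of the old counters, by
\[
\psi(x)+\Big(i+\frac12-\frac{c_i+c_{i+1}}2-2\Big)\rho\le\psi(x)+\big(j-(c_j+1)\big)\rho.
\]
Here we used $j\ge i$ and $c_j=\min\{c_i,c_{i+1}\}$. Similarly, \eqref{eq:inv2} bounds this value by $\psi(x)-(c_j+2)\rho$. Both bounds are preserved.

Before a speculative move, all $z_i$ are ambiguous, consecutive points are within $h$, and $z_0=x$. If $\sigma(x)=+1$, then Lemma \ref{lem:link} gives $\hat\sigma=\sigma(z_{2Q})$, and Lemma \ref{lem:moves}(i) shows that \eqref{eq:inv2} is preserved. Whatever $\sigma(x)$ is, the loop continues only if the updated values satisfy $z_{2Q}\in\B$ and $c_{2Q}\le Q$. In that case \eqref{eq:range} gives
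\[
\psi(z_{2Q})\le\psi(x)+Q\rho\le\psi(x)+(2Q-c_{2Q})\rho,
\]
which is \eqref{eq:inv1}. This proves the claim. It also shows that \eqref{eq:inv2} holds after the last move, as does \eqref{eq:inv1} unless that move is speculative.

If the subroutine ends on Line \ref{line:base}, the last move is not speculative. Then \eqref{eq:inv1} with $i=0$ and $c_0=1$ is the desired inequality.

Suppose that it ends on Line \ref{line:refute}. If $\sigma(x)=+1$, then \eqref{eq:inv2} and \eqref{eq:range} would give $z_j\in\B$ and $c_j\le Q$, contradicting the test on that line. Hence $\sigma(x)=-1$, and Lemma \ref{lem:moves}(i) applies to $x^+=x+\alpha d(x)$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

In this section, we prove the upper bounds in Table \ref{tbl}. Throughout, $\gamma\in(0,1)$ is a failure probability and $\eta\in(0,LD]$. We use the standard bound $\phi(x_0)-\phi^\star\le LD^2/2$. We also use that $\|\nabla\phi(x)\|\le\eta$ implies a gap of at most $\eta\|x-x^\star\|$, and of at most $\eta^2/(2\mu)$ under strong convexity.

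\subsection{Convergence for $\delta<1/2$}

In this range the classical majority argument \cite{NY} suffices. Given $S'$ estimates at $x$, let $\nu$ be the $\lceil S'/2\rceil$-th smallest of their norms. Let $v$ be a unit vector within angle $\arcsin\theta$ of more than half of them. The \emph{majority step} is $x^+=x-\nu v/(3L)$, with $x^+=x$ if no such $v$ exists.

\begin{lemma}\label{lem:major}
If more than half of the estimates are true, then $\frac12\|\nabla\phi(x)\|\le\nu\le\frac32\|\nabla\phi(x)\|$ and $\phi(x^+)\le\phi(x)-\|\nabla\phi(x)\|^2/(24L)$.
\end{lemma}

\begin{proof}
Put $r=\|\nabla\phi(x)\|$. Every true estimate has norm in $[r/2,3r/2]$, so $\nu$ lies in this interval too. If $r=0$, we are done. Otherwise $u(x)$ is an admissible choice of $v$. Any admissible $v$ shares an estimate with $u(x)$, so $v^Tu(x)\ge\frac12$. The step length $t$ lies in $[r/(6L),r/(2L)]$, and the decrease is at least $tr/2-Lt^2/2\ge tr/4$.
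\end{proof}

\begin{theorem}\label{th:half}
Let $\delta<\frac12$ and $I=\lceil108(LD/\eta)^2\rceil+1$. With probability at least $1-\gamma$, a total of $I\lceil\ln(I/\gamma)/(2(\frac12-\delta)^2)\rceil$ calls suffices to return a point with $\|\nabla\phi(x)\|\le\eta$ and $\phi(x)-\phi^\star\le\eta D$.
\end{theorem}

\begin{proof}
Divide the calls into $I$ equal batches. Take majority steps from $x_0$, and return the first iterate with $\nu\le\eta/2$. By the Azuma--Hoeffding inequality, all batches have a true majority with probability at least $1-\gamma$. On this event each step taken lowers $\phi$ by more than $\eta^2/(216L)$, so the method stops in time. Lemma \ref{lem:major} gives the bounds at the returned point.
\end{proof}

\subsection{Convergence for $\delta<2/3$}

\subsubsection{Convex Functions}

We now combine Lemma \ref{lem:sub} with \eqref{eq:azuma}.

\begin{theorem}\label{th:convex}
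Let $\delta<\frac23$. If all its batches are good, Algorithm \ref{alg:main} samples a point $x\in\B$ with $\|\nabla\phi(x)\|\le\eta$.

In particular, let $0<\epsilon\le LD^2$, $\eta=\epsilon/(3D)$ and $S=\lceil\ln(3Q^3/\gamma)/(2(\frac23-\delta)^2)\rceil$. Then, with probability at least $1-\gamma$,
\[
N_\epsilon\le3Q^3S=O\bigg(\frac1{(\frac23-\delta)^2}\Big(\frac{LD^2}{\omega\epsilon}\Big)^9\log\frac{2LD^2}{\omega\epsilon\gamma}\bigg).
\]
On the same event, the query point $\hat x$ with the least observed function value satisfies $\phi(\hat x)-\phi^\star\le\epsilon+2\epsilon_f$.
\end{theorem}

\begin{proof}
Suppose that all batches are good and that no such $x$ is sampled. Then every sampled point in $\B$ is regular. If $\psi(x_k)\le\psi(x_0)$, then $x_k\in\B$ by \eqref{eq:range}, and Algorithm \ref{alg:sub} samples only points of $\B$. So Lemma \ref{lem:sub} applies at $x_k$. By induction, $\psi(x_Q)\le\psi(x_0)-Q\rho<\phi^\star$, which contradicts \eqref{eq:range}.

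By \eqref{eq:azuma} and a union bound, all batches are good with probability at least $1-\gamma$. The point $x$ has gap at most $3D\eta=\epsilon$, and Assumption \ref{as:f} gives $\phi(\hat x)\le\phi(x)+2\epsilon_f$.
\end{proof}

\begin{remark}
Repeating the algorithm with $\gamma=\frac12$ gives $\mathbb E[N_\epsilon]\le6Q^3S$, with no lower bound on $\epsilon$ in terms of $\epsilon_f$. The proof uses only the directions of the true estimates, and only at points where $\|\nabla\phi\|>\eta$. It therefore also covers biased estimates satisfying $\|g-\nabla\phi(x)\|\le\max\{\epsilon_g,\theta\|\nabla\phi(x)\|\}$, provided that $\eta\ge\epsilon_g/\theta$.
\end{remark}

\subsubsection{Strongly Convex Functions}

Under strong convexity, the dependence on the accuracy becomes polylogarithmic. To keep us from certifying a small gradient, the oracle must spend more than a third of a batch on long vectors. Once these are deleted, the true estimates form a majority.

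\begin{theorem}\label{th:strong}
Let $\delta<\frac23$, let $\phi$ be $\mu$-strongly convex, and let $\eta\le LD/2$. There is an algorithm that, with probability at least $1-\gamma$, visits a point with $\|\nabla\phi(x)\|\le\eta$ within $O\big(I(\frac23-\delta)^{-2}\log(I/\gamma)\big)$ calls, where
\[
I=O\big(\omega^{-9}\kappa^{15}\log^2(LD/\eta)\big).
\]
On the same event, the query point with the least observed value has gap at most $\eta^2/(2\mu)+2\epsilon_f$.
\end{theorem}

\begin{proof}
We describe a method that samples at most $I$ points. By \eqref{eq:azuma}, we may choose $S$ of the stated order and assume that all batches are good.

A phase starts from a pair $(x,\Gamma)$ with $\|\nabla\phi(x)\|\le\Gamma$. The first pair is $(x_0,LD)$, and the method stops if $\Gamma\le\eta$. By strong convexity, Assumption \ref{as:phi} holds with starting point $x$ and radius $\Gamma/\mu$. Run Algorithm \ref{alg:main} with these data and tolerance $\Gamma/(6\sqrt\kappa)$. It samples a list of $O(\omega^{-9}\kappa^{27/2})$ points. By Theorem \ref{th:convex}, one of them, $\bar y$, has gap at most $\Gamma^2/(72L)$.

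Starting from each point $y$ of the list in turn, repeat the following $1+\lceil24\kappa\ln(\Gamma/\eta)\rceil$ times. Sample $y$. If at most $S/3$ estimates have norm above $\Gamma/4$, end the phase and pass to the pair $(y,\Gamma/2)$. Otherwise delete those estimates, and replace $y$ by the majority step computed from the rest. If the list is exhausted, stop.

When the method passes to $(y,\Gamma/2)$, some true estimate at $y$ has norm at most $\Gamma/4$. Hence $\|\nabla\phi(y)\|\le\Gamma/2$, as required. So there are at most $\lceil\log_2(LD/\eta)\rceil$ phases, which gives the bound on $I$. If the method stops because $\Gamma\le\eta$, we are done.

Otherwise the list is exhausted in some phase, and we follow the steps taken from $\bar y$. As long as the gap is at most $\Gamma^2/(72L)$, the gradient norm is at most $\Gamma/6$, and no true estimate is deleted. Fewer than $2S/3$ estimates remain, so the true ones form a majority. By Lemma \ref{lem:major}, each step multiplies the gap by at most $1-1/(12\kappa)$. The last point sampled from $\bar y$ therefore has gradient norm at most $\eta$. The final assertion follows from Assumption \ref{as:f}.
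\end{proof}

\subsection{Convergence for Arbitrary $\delta$}

The neighborhoods \eqref{eq:nbhd} remain attainable for every $\delta<1$; compare \cite{GRVZ,SX}. Smaller ones can be reached by testing several steps at once.

\begin{theorem}\label{th:any}
Let $J=\max\{1,\lceil20L\epsilon_f/\eta^2\rceil\}$. There is an algorithm that visits a point with $\|\nabla\phi(x)\|\le\eta$ and $\phi(x)\le\phi(x_0)$ after an expected number of calls at most
\[
(J+1)(1-\delta)^{-J}\big(1+10(LD/\eta)^2/J\big).
\]
\end{theorem}

\begin{proof}
Put $\Delta=J\eta^2/(4L)$, so that $\Delta\ge5\epsilon_f$. A trial takes $J$ consecutive steps of length $\eta/(2L)$ from the current iterate, each opposite to a fresh estimate; a zero estimate gives no step. The endpoint is accepted if the observed decrease is at least $3\Delta/5$. A trial uses $J+1$ calls. An accepted trial lowers $\phi$ by at least $\Delta/5$, so at most $10(LD/\eta)^2/J$ trials are accepted.

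At a point with gradient norm above $\eta$, a step along a true estimate lowers $\phi$ by at least $(\frac{\sqrt3}4-\frac18)\eta^2/L\ge\eta^2/(4L)$. Hence a trial whose $J$ estimates are all true either visits a point of the required kind or is accepted. Each trial has $J$ true estimates with conditional probability at least $(1-\delta)^J$, and the bound follows.
\end{proof}

\begin{remark}
For $\eta=\sqrt{20L\epsilon_f}$ we have $J=1$, and we obtain \eqref{eq:nbhd}. Dividing this $\eta$ by $K$ multiplies the bound by $\exp(O(K^2))$ for fixed $\delta$. As before, returning a single point adds at most $2\epsilon_f$ to the gap.
\end{remark}

\section{Lower Bounds on the Convergence Neighborhood}\label{sec:lower}

In this section, an \emph{instance} is a function and an oracle satisfying Assumptions \ref{as:phi}--\ref{as:g}. We take $\epsilon_f>0$ and $x_0=0$.

\subsection{Lower Bound for $\delta\ge1/2$}

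Two functions suffice to show that the order $\epsilon_f$ in Theorem \ref{th:convex} is needed.

\begin{theorem}\label{th:two}
Let $\delta\ge\frac12$, $\mu\le L/2$ and $\epsilon_f\le LD^2$. For every algorithm that returns one point, there is a $\mu$-strongly convex instance on which that point has gap at least $\epsilon_f/8$ with probability at least $\frac12$.
\end{theorem}

\begin{proof}
On $\R$, let $\phi_\pm(x)=\frac38Lx^2\pm\epsilon_f\sin\big(\frac x2\sqrt{L/\epsilon_f}\big)$. Then $L/2\le\phi_\pm''\le L$ and $\phi_\pm'(0)=\pm\frac12\sqrt{L\epsilon_f}$. So Assumption \ref{as:phi} holds with radius $\sqrt{\epsilon_f/L}\le D$. Let the oracle return the value $\frac38Lx^2$, together with $\phi_+'(x)$ or $\phi_-'(x)$ according to a fair coin. This oracle is admissible for both functions. On the half-line $\pm x\ge0$ we have $|\phi_\pm'|\ge\frac12\sqrt{L\epsilon_f}$, so the gap of $\phi_\pm$ there is at least $\epsilon_f/8$. One of the two half-lines contains the output with probability at least $\frac12$.
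\end{proof}

\subsection{Lower Bound for $\delta\ge2/3$}

We construct $2^m$ convex functions, indexed by the leaves of a binary tree, whose near-minimizers are disjoint. Nevertheless, at every point three vectors approximate all of their gradients. We then add variables along which a large decrease is available at a small slope. The relative error conceals this slope until the right leaf is found.

Three of our tools are standard: maxima with decreasing offsets and their local smoothing \cite{NY,GN}, nearly orthogonal random vectors, and hiding a random direction in the function noise \cite{SV,RL}. The new ingredient is the structure in Lemmas \ref{lem:classes} and \ref{lem:three}.

Fix an integer $m\ge4$, and set
\[
\Lambda=10m,\quad M=\frac{4\Lambda}\theta,\quad R=6m^{3/2},\quad W=2\Lambda R=120m^{5/2},\quad\tau=\frac1{60M^2},\quad n_1=600m^5.
\]

\paragraph{A tree of convex functions} A \emph{node} is a binary string $v$ with $1\le|v|\le m$, and a \emph{leaf} is a node of length $m$. We write $v'$ for the sibling of $v$, and $v\preceq u$ if $v$ is a prefix of $u$, possibly equal to $u$. Choose unit vectors $e_v\in\R^{n_1}$ with $|e_u^Te_v|\le1/(10m^2)$ for $u\ne v$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $2^{2m+2}e^{-3m}<1$. For $y\in\R^{n_1}$, a node $v$ and a leaf $a$, define
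\begin{gather*}
r_v(y)=\max_{u\succeq v}|e_u^Ty|,\qquad
\ell_v(y)=\max\big\{-e_v^Ty,\ 1+\Lambda(r_{v'}(y)-1)\big\}+5m+1-4|v|,\\
P_a(y)=\max_{v\preceq a}\ell_v(y).
\end{gather*}
The functions $\ell_v$ and $P_a$ are convex and $\Lambda$-Lipschitz.

\begin{lemma}\label{lem:tree}
\begin{itemize}
\item[(i)] If $u$ is a proper descendant of $v$ or of $v'$, then $\ell_u\le\max\{\ell_v,\ell_{v'}\}-2$.
\item[(ii)] For each $y$, at most one leaf $a$ has $P_a(y)<m$.
\item[(iii)] For each leaf $a$ there is $y_a$ with $\|y_a\|\le R$ and $P_a(y_a)\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $y$ and $v$. Put $r=\max\{r_v(y),r_{v'}(y)\}$, $b=1+\Lambda(r-1)$ and $o=5m+1-4|v|$. For $u$ as in (i),
\[
\max\{\ell_v(y),\ell_{v'}(y)\}\ge\max\{-r,b\}+o,\qquad\ell_u(y)\le\max\{r,b\}+o-4.
\]
If $r\ge1$, both $\max\{-r,b\}$ and $\max\{r,b\}$ equal $b\ge1$. If $r\le1$, the first is at least $-1$ and the second is at most $1$. This proves (i), and also that $\max\{\ell_v,\ell_{v'}\}\ge o-1\ge m$. Two distinct leaves descend from some pair of siblings, so (ii) follows.

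For (iii), take $y_a=5m\sum_{v\preceq a}e_v$. Then $e_u^Ty_a$ is within $\frac12$ of $5m$ if $u\preceq a$, and within $\frac12$ of $0$ otherwise. Hence $\|y_a\|^2\le5m^2(5m+\frac12)\le R^2$. For $v\preceq a$, both terms in the maximum defining $\ell_v(y_a)$ are at most $1-5m$, so $\ell_v(y_a)\le2-4|v|<0$.
\end{proof}

Next, we show that functions $P_a$ that differ near a point have well separated values there, with one exception at the bottom.

\begin{lemma}\label{lem:classes}
For every $\bar y$, the leaves can be partitioned into classes $A_1,\dots,A_{J+1}$, for some $J\ge1$, such that
\begin{itemize}
\item[(i)] the functions $P_a$ in one class coincide on the ball $\|y-\bar y\|\le1/(2\Lambda)$;
\item[(ii)] if $j<J$, $i>j$, $a\in A_j$ and $\tilde a\in A_i$, then $P_a(\bar y)\ge P_{\tilde a}(\bar y)+1$.
\end{itemize}
\end{lemma}

\begin{proof}
Define a path $v_1\preceq\dots\preceq v_m$ by choosing, at each depth, the child with the smaller value of $\ell_v(\bar y)$, breaking ties arbitrarily. Put
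\[
b_j=\ell_{v_j'}(\bar y),\qquad\pi_j=\max_{i\le j}\ell_{v_i}(\bar y).
\]
By Lemma \ref{lem:tree}(i), every proper descendant $u$ of $v_j$ or $v_j'$ has $\ell_u(\bar y)\le b_j-2$. Let $J$ be the first index with $b_J<\pi_J+1$, or $J=m$ if there is none. Let $A_j=\{a:a\succeq v_j'\}$ for $j\le J$, and $A_{J+1}=\{a:a\succeq v_J\}$.

On the ball, each $\ell_u$ differs from $\ell_u(\bar y)$ by at most $\frac12$. For $a\in A_j$ with $j\le J$, the terms of depth greater than $j$ therefore stay below $\ell_{v_j'}$. So $P_a=\max_{v\preceq v_j'}\ell_v$ on the ball. If $J=m$, the class $A_{J+1}$ is a single leaf. If $J<m$, its terms of depth greater than $J$ are at most $b_J-2<\pi_J-1$ at $\bar y$. So $P_a=\max_{v\preceq v_J}\ell_v$ on the ball. This proves (i).

In (ii) we have $P_a(\bar y)\ge b_j$ and $\tilde a\succeq v_j$. Since $j<J$, it follows that $P_{\tilde a}(\bar y)\le\max\{\pi_j,b_j-2\}\le b_j-1$.
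\end{proof}

\paragraph{Reduction to three gradients} We add one coordinate $t$. For $p=(y,t)\in\R^{n_1}\times\R$, let
\[
\Y=\{(y,0):\|y\|\le R\},\qquad H(p)=3M\dist(p,\Y),\qquad F_a(p)=\max\{P_a(y)-Mt,\ H(p)\}.
\]
The function $P_a(y)-Mt$ is $2M$-Lipschitz, and by Lemma \ref{lem:tree}(iii) it is at most $W$ on $\Y$. Thus $F_a$ is convex and $3M$-Lipschitz, and with $p_a=(y_a,0)$,
\begin{equation}\label{eq:F}
P_a(y)-Mt\le W+2M\dist(p,\Y),\qquad0\le F_a-H\le W,\qquad F_a(p_a)=0.
\end{equation}
Moreover, $H(p)\ge3M|t|$ gives
\begin{equation}\label{eq:Flow}
F_a(p)\ge\tfrac34\big(P_a(y)-Mt\big)+\tfrac14H(p)\ge\tfrac34P_a(y).
\end{equation}

For a finite convex function $F$, let $F^\tau(p)=\min_q\{F(q)+\|q-p\|^2/(2\tau)\}$ be its Moreau envelope. It is convex with a $\tau^{-1}$-Lipschitz gradient, and $\nabla F^\tau(p)=(p-q)/\tau\in\partial F(q)$ at the minimizer $q$ \cite{Moreau}. If $F$ is $G$-Lipschitz, it follows that
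\begin{equation}\label{eq:moreau}
\|\nabla F^\tau\|\le G,\qquad\|p-q\|\le\tau G,\qquad F-\tau G^2/2\le F^\tau\le F.
\end{equation}
In particular, two $G$-Lipschitz convex functions that agree on the closed ball of radius $\tau G$ around $p$ have the same envelope gradient at $p$.

\begin{lemma}\label{lem:three}
For every $p=(y,t)$ there are vectors $g_1(p)$ and $g_2(p)$ such that each leaf $a$ satisfies one of the following:
\begin{itemize}
\item[(i)] $\nabla F_a^\tau(p)\in\{g_1(p),g_2(p)\}$;
\item[(ii)] $|t|\le R$ and $\|\nabla F_a^\tau(p)-g_3(p)\|\le\Lambda$, where $g_3(p)=(0,-M)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $U$ be the closed ball of radius $3M\tau=1/(20M)$ around $p$. Call a leaf \emph{high}, \emph{low} or \emph{critical} according as $P_a(y)-Mt-H(p)$ is above $\frac14$, below $-\frac14$, or neither. This expression is $5M$-Lipschitz, so on $U$ it differs from its value at $p$ by at most $\frac14$.

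For a high leaf, $F_a$ agrees on $U$ with its first piece. Hence $\nabla F_a^\tau(p)=(\zeta,-M)$ with $\|\zeta\|\le\Lambda$. Also, \eqref{eq:F} gives $|t|\le\dist(p,\Y)\le W/M\le R$. So (ii) holds.

It remains to show that the other leaves give at most two different restrictions $F_a|_U$. All low leaves give $H|_U$. Apply Lemma \ref{lem:classes} at $y$. The leaves of one class have the same type and the same restriction, so we are done if at most one class is critical. The values $P_a(y)$ of critical leaves differ by at most $\frac12$. By Lemma \ref{lem:classes}(ii), two distinct critical classes must therefore be $A_J$ and $A_{J+1}$. In that case all other classes are high, and there are no low leaves.
\end{proof}

Fixing an order on the leaves makes $g_1$ and $g_2$ Borel functions. We can now prove the lower bound.

\begin{theorem}\label{th:lower}
Let $\delta\ge\frac23$, let $m\ge4$ be an integer, and put
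\[
K=288000\,\frac{m^{11/4}}{\theta^2},\qquad\eta=\frac{\sqrt{L\epsilon_f}}K.
\]
Suppose that $\kappa=L/\mu\ge K^2$, $n\ge\kappa^2$ and $D=2\eta/\mu$. For every algorithm there is a $\mu$-strongly convex instance on $\R^n$ such that, with probability at least $\frac12$, each of the first $2^{m-2}$ query points satisfies
\begin{equation}\label{eq:far}
\phi(x)-\phi^\star>\frac{4\kappa\epsilon_f}{9K^2}=\frac{2\sqrt{L\epsilon_f}\,D}{9K}
\qquad\text{and}\qquad
\|\nabla\phi(x)\|>\frac{\sqrt{L\epsilon_f}}K.
\end{equation}
\end{theorem}

\begin{proof}
The statement is invariant under rescaling of $x$ and of $\phi$. We may thus assume that $L=10^5m^2/\theta^2$ and $\epsilon_f=160m^{5/2}$. Then $\eta=\theta/(72\sqrt m)$. The condition $\kappa\ge K^2$ reads $\mu\le\eta^2/\epsilon_f$, which implies $\mu R^2\le1$.

\emph{The functions.} Write $x=(p,z)$, with $p=(y,t)$ as above and $z\in\R^{n_2}$, where $n_2=n-n_1-1\ge\kappa^2/2$. For a leaf $a$ and a unit vector $w\in\R^{n_2}$, define
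\[
E_w(z)=\eta\max\Big\{-w^Tz,\ 2\|z\|-\frac{2\eta}\mu\Big\},\qquad
\phi_{a,w}(x)=F_a^\tau(p)+E_w^\tau(z)+\frac\mu2\|x\|^2.
\]
Let $E_0\ge0$ be given by the same formula with $w=0$. The function $\phi=\phi_{a,w}$ is $\mu$-strongly convex, and its gradient has Lipschitz constant at most $\tau^{-1}+\mu\le L$. By \eqref{eq:moreau}, $\|\nabla E_w^\tau\|\le2\eta$, and each envelope is within $\frac1{10}$ of the function it smooths.

Evaluating at $(p_a,2\eta w/(3\mu))$ bounds $\phi^\star$ from above. The inequalities $F_a\ge0$ and $E_w(z)\ge-\eta\|z\|$ bound it from below. The result is
\begin{equation}\label{eq:opt}
-1-\frac{\eta^2}{2\mu}\le\phi^\star\le\frac12-\frac{4\eta^2}{9\mu}.
\end{equation}
Since $\phi(0)\le W$ and $W+1\le\epsilon_f\le\eta^2/\mu$, the initial gap is at most $3\eta^2/(2\mu)$. By strong convexity, Assumption \ref{as:phi} holds with $D=2\eta/\mu$.

\emph{Uninformative points.} Call $x$ \emph{uninformative} for $(a,w)$ if
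\[
P_a(y)\ge m\qquad\text{and}\qquad|E_w(z)-E_0(z)|\le1.
\]
At such a point, \eqref{eq:Flow} gives $F_a(p)\ge3m/4\ge3$, so $\phi(x)>1$. By \eqref{eq:opt}, the gap exceeds $4\eta^2/(9\mu)$, which is the first part of \eqref{eq:far}.

Let $\Phi(p)=F_a^\tau(p)+\frac\mu2\|p\|^2$. Then $\Phi(p)-\Phi(p_a)\ge F_a(p)-1\ge\frac23F_a(p)$. By convexity,
\begin{equation}\label{eq:grad}
\|\nabla\phi(x)\|\ge\frac{\Phi(p)-\Phi(p_a)}{\|p-p_a\|}
\ge\frac{\max\{m/2,\ 2M\dist(p,\Y)\}}{2R+\dist(p,\Y)}
\ge\frac m{6R}=\frac{2\eta}\theta.
\end{equation}
For the last inequality, use the first term of the maximum if $\dist(p,\Y)\le R$, and the second otherwise. Thus every uninformative point satisfies \eqref{eq:far}.

\emph{The oracle.} The \emph{reference oracle} does not depend on $(a,w)$. It answers a call at $x$ with
\[
f=H(p)+E_0(z)+\frac\mu2\|x\|^2,\qquad G=(g_i(p),0)+\mu x,
\]
where $i$ is drawn afresh and uniformly from $\{1,2,3\}$. The oracle for $\phi_{a,w}$ gives this answer at uninformative points, and the exact value and gradient elsewhere.

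We check admissibility at an uninformative $x$. By \eqref{eq:F}, $|f-\phi(x)|\le W+2\le\epsilon_f$. If Lemma \ref{lem:three}(i) holds for $a$, then one choice of $i$ has error at most $2\eta$. This is at most $\theta\|\nabla\phi(x)\|$ by \eqref{eq:grad}. If Lemma \ref{lem:three}(ii) holds, then $i=3$ has error at most $\Lambda+2\eta\le2\Lambda=\theta M/2$. In this case the $t$-component of the gradient shows that $\|\nabla\phi(x)\|\ge M-\Lambda-\mu R\ge M/2$. So $G$ is true with probability at least $\frac13\ge1-\delta$.

\emph{The queries.} Draw $a$ uniformly from the leaves and $w$ uniformly from $\{\pm n_2^{-1/2}\}^{n_2}$, and fix $x$. By Lemma \ref{lem:tree}(ii), $\mathbb P(P_a(y)<m)\le2^{-m}$. If $\|z\|\ge2\eta/\mu$, then $E_w(z)=E_0(z)$. Otherwise, Hoeffding's inequality gives
\[
\mathbb P\big(|E_w(z)-E_0(z)|>1\big)\le\mathbb P\big(\eta|w^Tz|>1\big)
\le2\exp\Big(-\frac{n_2\mu^2}{8\eta^4}\Big)\le2\exp\Big(-\frac{L^2}{16\eta^4}\Big)\le2^{-m}.
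\]

Run the algorithm against the reference oracle. Its queries are independent of $(a,w)$, so the first $2^{m-2}$ of them are all uninformative with probability at least $\frac12$. By averaging, this holds for some fixed $(a,w)$. On that event, the run against the oracle for $\phi_{a,w}$, with the same random choices, makes the same queries.
\end{proof}

Finally, we express the bound in terms of the target accuracy. Let
\[
K_\epsilon=\frac{\sqrt{L\epsilon_f}\,D}{\epsilon}\ \text{ (convex case)},\qquad
K_\epsilon=\sqrt{\frac{\kappa\epsilon_f}{\epsilon}}\ \text{ (strongly convex case)}.
\]
In the first case $L$ and $D$ are prescribed, and in the second $L$ and $\mu$.

\begin{corollary}\label{cor}
There are universal constants $c,C>0$ with the following property. If $\delta\ge\frac23$, $\epsilon\ge\epsilon_f$ and $\theta^2K_\epsilon\ge C$, then for every algorithm there is an instance with
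\[
\mathbb P\Big(N_\epsilon>\exp\big(c(\theta^2K_\epsilon)^{4/11}\big)\Big)\ge\frac12.
\]
In the convex case any dimension $n\ge(LD^2/\epsilon_f)^2$ suffices. In the strongly convex case any $n\ge\kappa^2$ suffices, and the instance has $LD^2/\epsilon\le\kappa^2$.
\end{corollary}

\begin{proof}
In Theorem \ref{th:lower}, take the largest $m$ for which $K\le\frac29K_\epsilon$. If $C$ is large enough, then $m\ge4$ and $m$ is of order $(\theta^2K_\epsilon)^{4/11}$.

In the strongly convex case, $K^2\le K_\epsilon^2\le\kappa$ and $LD^2/\epsilon=4\kappa^2\epsilon_f/(K^2\epsilon)\le\kappa^2$. In the convex case, choose $\mu=2\eta/D$. Then $\kappa=\frac12KD\sqrt{L/\epsilon_f}$, and $K\le\frac29D\sqrt{L/\epsilon_f}$ gives $K^2\le\kappa\le LD^2/\epsilon_f$. In both cases the theorem applies, and the gap in \eqref{eq:far} exceeds $\epsilon$.
\end{proof}

\begin{remark}
Theorem \ref{th:any} reaches accuracy $\epsilon$ with $\exp(O(1+K_\epsilon^2))$ times polynomially many calls. For fixed $\theta$ and $\delta\ge\frac23$, the price of going below \eqref{eq:nbhd} is thus exponential in a power of $K_\epsilon$, and the power lies between $4/11$ and $2$.
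\end{remark}

\section{Final Remarks}\label{sec:final}

We identified the optimal convergence neighborhood for convex and strongly convex functions in the oracle model of \cite{BCS}, for every failure probability. The role of the function values changes twice. Below $\delta=\frac12$ they are unnecessary. Between $\frac12$ and $\frac23$ they are needed only to choose among the visited points. From $\frac23$ on they are needed to make progress, and the line search neighborhoods are the best attainable at polynomial cost, up to logarithmic factors.

Chain search is meant to locate the threshold, and we do not propose it as a practical method. It needs the problem constants, its complexity bound has a large exponent, and we have counted oracle calls rather than arithmetic. We do not know the optimal polynomial rate for $\frac12\le\delta<\frac23$, or the exact power of $K_\epsilon$ for $\delta\ge\frac23$.

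Finally, the lower bounds remain valid for $\theta\ge\frac12$, since the oracle is then only weaker. The proof of Lemma \ref{lem:decode} does use $\theta<\frac12$, and we leave open how the thresholds behave as $\theta$ approaches one.

\end{document}
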